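# When does the regularization of Brézis pseudomonotone variational inequalities converge strongly?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the operators on a reflexive Banach space, locally uniformly convex together with its dual, for which Browder–Tikhonov regularization has strongly convergent subsequences on every bounded closed convex set and for every right-hand side. For bounded set-valued operators with nonempty convex values and strong-weak closed graph, we give a necessary and sufficient condition for all regularized solutions to behave in this way. Our main result concerns Brézis pseudomonotone operators that are linear, quadratic, or scalar Leray–Lions operators on $W_0^{1,q}$, with $1<q\le N$ and $C^1$ coefficients of standard growth. For these, some regularized solutions converge strongly, for all data, if and only if the operator is monotone, of class $(S)_+$, or potential. In every other case there is a variational inequality with exactly one solution, from which all regularized solutions stay away in norm. The trichotomy applies to the stationary Euler operator, and fails for cubic operators.

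**Keywords.** variational inequality; B-pseudomonotonicity; Browder–Tikhonov regularization; strong convergence; Leray–Lions operator; Navier–Stokes operator

**MSC:** Primary: 47J20 Secondary: 47H05; 47J06; 49J40

## 1 Introduction

Throughout the paper $X$ is a real reflexive Banach space, normed so that $X$ and $X^*$ are locally uniformly convex, and $J$ is its duality map. For $T:X\rightrightarrows X^*$, $f\in X^*$, a closed convex set $C$ and $\alpha\ge0$, let $S_\alpha(f,C)$ be the set of points $x\in C$ for which some $x^*\in T(x)$ satisfies

$$\langle x^*-f+\alpha J(x),y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

For $\alpha=0$ this is the variational inequality $\mathrm{VI}(T-f,C)$. For $\alpha>0$ it is its Browder–Tikhonov regularization.

Strong convergence as $\alpha\to0$ is classical in three situations. For monotone operators it is due to Browder [6], and perturbed data were treated by Mosco [14] and by Alber, Butnariu and Ryazantseva [1]; see also [2]. For operators of class $(S)_+$ [7], weak convergence of regularized solutions implies strong convergence. For derivatives of weakly lower semicontinuous functions, one can follow Tikhonov [15] and select global minimizers.

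Existence theory has a wider setting, namely the pseudomonotone operators of Brézis [5] (B-pseudomonotone, in what follows). Their regularization was studied by Liskovets [13] and by Bianchi, Kassay and Pini [4]. The latter authors prove that weak cluster points of regularized solutions solve the original problem. They obtain strong convergence under a coercivity condition that is formulated through the least norm of a solution, and that confines the regularized solutions to the ball of that radius. Their example, the Navier–Stokes operator, is of class $(S)_+$. This leaves open whether B-pseudomonotonicity yields any case of strong convergence beyond the three classical ones.

Since the regularized problem may have many solutions, there are two properties to consider. In both, $C$ ranges over all nonempty, bounded, closed and convex sets, $f$ over $X^*$, and $\{\alpha_k\}$ over all positive null sequences.

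- $(P_\forall)$ *Every* sequence $x_k\in S_{\alpha_k}(f,C)$ has a strongly convergent subsequence.
- $(P_\exists)$ *Some* sequence $x_k\in S_{\alpha_k}(f,C)$ has a strongly convergent subsequence.

We first characterize $(P_\forall)$, for bounded operators with nonempty convex values and strong-weak closed graph, by a sequential condition that we call $(S)_<$ (Theorem 2). It gives strong convergence also for data perturbed by $o(\alpha_k)$, and it gives solvability for some operators that are not B-pseudomonotone.

Our main result, Theorem 4, concerns B-pseudomonotone operators that are either polynomials of degree at most two, or scalar Leray–Lions operators on $W_0^{1,q}(\Omega)$, $\Omega\subset\mathbb R^N$, $1<q\le N$, with $C^1$ coefficients of standard growth. For these operators,

$$(P_\forall)\iff\text{monotone or }(S)_+,\qquad (P_\exists)\iff\text{monotone, }(S)_+\text{ or potential}.$$

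Thus, in these classes, the three classical mechanisms are the only ones. If none is present, we construct a problem with a unique solution that no selection of regularized solutions, and no choice of the parameters, approximates in norm. The constraint set is built for the operator, and we make no claim about special families such as obstacle constraints. The bound on the degree is sharp. For smooth operators that are monotone up to the square of a compact seminorm, a pointwise form of the trichotomy holds outside a meagre set (Theorem 5). We are not aware of earlier necessary conditions of this kind.

Section 2 collects the known facts that we use, and Section 3 deals with $(P_\forall)$. Section 4 contains the main construction, from which Section 5 derives the trichotomy. Section 6 discusses the Navier–Stokes operator and other examples.

## 2 Preliminaries and notations

The map $J$ is bounded, continuous, strictly monotone and of class $(S)_+$ (see [16], Ch. 32). We call $T:X\rightrightarrows X^*$ *admissible* if it has nonempty convex values, maps bounded sets into bounded sets, and satisfies the following: if $x_n\to x$, $x_n^*\in T(x_n)$ and $x_n^*\rightharpoonup x^*$, then $x^*\in T(x)$.

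**Definition 1.** Consider all sequences $x_n\rightharpoonup x$, $x_n^*\in T(x_n)$, with $\limsup_n\langle x_n^*,x_n-x\rangle\le0$. The operator $T$ is *of class $(S)_+$* if always $x_n\to x$. It is *B-pseudomonotone* if always, for each $y\in X$, some $x^*(y)\in T(x)$ satisfies $\langle x^*(y),x-y\rangle\le\liminf_n\langle x_n^*,x_n-y\rangle$.

A bounded single-valued B-pseudomonotone operator is admissible. Moreover, whenever $x_n\rightharpoonup x$,

$$\liminf_n\langle T(x_n),x_n-x\rangle\ge0,\quad\text{and}\quad\langle T(x_n),x_n-x\rangle\to0\ \Longrightarrow\ T(x_n)\rightharpoonup T(x).\tag{2.1}$$

**Theorem 1.** (see [5], [8], and [4], Theorems 2, 3 and 5) Let $T$ be admissible and B-pseudomonotone, and let $C$ be nonempty, bounded, closed and convex. Then $S_\alpha(f,C)\ne\emptyset$ for all $\alpha\ge0$. If $\alpha_k\to0$, every weak cluster point of a sequence $x_k\in S_{\alpha_k}(f,C)$ belongs to $S_0(f,C)$.

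A single-valued operator is *potential* if it is the Gâteaux derivative of a function on $X$. The next statement is Tikhonov's argument.

**Proposition 1.** A bounded, B-pseudomonotone, potential operator has property $(P_\exists)$.

*Proof:* Let $F'=T-f$ and $x_n\rightharpoonup x$. We have

$$F(x_n)-F(x)=\int_0^1\langle T(x+\tau(x_n-x))-f,x_n-x\rangle\,d\tau,$$

so $F$ is weakly sequentially lower semicontinuous by (2.1) and Fatou's lemma. Let $x_k$ minimize $F+\frac{\alpha_k}{2}\|\cdot\|^2$ on $C$. Then $x_k\in S_{\alpha_k}(f,C)$. A weak cluster point $x$ minimizes $F$ on $C$, whence $\|x_k\|\le\|x\|$. The Kadec–Klee property gives the assertion. □

For a finite dimensional subspace $E$, we say that $T:X\to X^*$ is *$C^1$ on $x+E$* if the map $p\mapsto T(x+p)|_E$, from $E$ to $E^*$, is $C^1$. We then set

$$M_x(e,e')=\frac{d}{d\tau}\langle T(x+\tau e),e'\rangle\Big|_{\tau=0}.$$

Suppose that $T$ is continuous, and $C^1$ on every finite dimensional subspace of a dense subspace $X_0$. If $T$ is not monotone, the mean value theorem gives $x,e\in X_0$ with $M_x(e,e)<0$. If $T$ is not potential, then $M_x$ is not symmetric on $X_0$ for some $x\in X_0$. Indeed, otherwise $F(x)=\int_0^1\langle T(\tau x),x\rangle\,d\tau$ is a potential, by the Poincaré lemma and density.

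We also need Mazur's selection of basic sequences (see [3]), in the following form.

**Lemma 1.** Let $w_n\rightharpoonup0$ with $\inf_n\|w_n\|>0$, let $\dim E<\infty$, and let $I_1,I_2,\dots$ be infinite subsets of $\mathbb N$. There are indices $n_1<n_2<\cdots$, $n_i\in I_i$, and a bounded sequence $\{w_i^*\}\subset X^*$, vanishing on $E$ and biorthogonal to $\{w_{n_i}\}$.

*Proof:* Let $F$ be a finite dimensional subspace and $\epsilon>0$. For all large $n$ we have $\|x\|\le(1+\epsilon)\|x+\tau w_n\|$ for all $x\in F$, $\tau\in\mathbb R$. Otherwise a sequence of vectors of norm less than $1/(1+\epsilon)$ would converge weakly to a unit vector of $F$.

Choose $n_i\in I_i$ inductively, with $F=E+\operatorname{span}\{w_{n_j}:j<i\}$ and $\prod(1+\epsilon_i)\le2$. The coefficient functionals of the $w_{n_i}$ then have norm at most $4/\inf_n\|w_n\|$. Extend them by the Hahn–Banach theorem. □

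## 3 Strong convergence of all regularized solutions

**Definition 2.** $T$ satisfies *condition $(S)_<$* if $x_n\to x$ whenever $x_n\rightharpoonup x$, $x_n^*\in T(x_n)$, $x_n^*\rightharpoonup x^*$, and

$$\langle x_n^*-x^*,x_n-x\rangle<0\quad\text{for every }n.\tag{3.1}$$

Operators of class $(S)_+$ clearly satisfy $(S)_<$. So do monotone operators, since for them (3.1) never occurs: it would give

$$\limsup_m\langle x_n^*-x_m^*,x_n-x_m\rangle\le\langle x_n^*-x^*,x_n-x\rangle<0.$$

**Theorem 2.** An admissible operator $T$ has property $(P_\forall)$ if and only if it satisfies $(S)_<$. In this case:

i. $S_\alpha(f,C)\neq\emptyset$ for every $\alpha\ge0$, every $f$, and every nonempty, bounded, closed and convex $C$.

ii. Let $C$ be nonempty, closed and convex, and let $0<\alpha_k\to0$. Let $\{x_k\}$ be a bounded sequence such that $x_k\in C_k$ solves (1.1) with $(T_k,C_k,\alpha_k)$ in place of $(T,C,\alpha)$. Suppose that $\operatorname{Haus}(T_k(x_k),T(x_k))$, $\operatorname{dist}(x_k,C)$ and, for each $y\in C$, $\operatorname{dist}(y,C_k)$ are $o(\alpha_k)$. Then a subsequence of $\{x_k\}$ converges strongly to a point of $S_0(f,C)$.

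*Proof:* Assume $(S)_<$. We first prove ii., which contains $(P_\forall)$. There are $\eta_k\in T(x_k)$ such that, for each $y\in C$,

$$\langle\eta_k-f+\alpha_kJ(x_k),y-x_k\rangle\ge-o(\alpha_k).\tag{3.2}$$

Pass to a subsequence with $x_k\rightharpoonup x\in C$ and $\eta_k\rightharpoonup\eta$. By $(S)_<$, we may also assume that either $x_k\to x$, or $\langle\eta_k-\eta,x_k-x\rangle\ge0$ for all $k$. In both cases, the upper limit in (3.2) gives

$$\langle\eta-f,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{3.3}$$

In particular, $\langle\eta-f,x_k-x\rangle\ge-o(\alpha_k)$. In the second case, (3.2) with $y=x$ yields

$$\alpha_k\langle J(x_k),x_k-x\rangle\le-\langle\eta_k-\eta,x_k-x\rangle-\langle\eta-f,x_k-x\rangle+o(\alpha_k)\le o(\alpha_k).$$

Since $J$ is of class $(S)_+$, we again have $x_k\to x$. Hence $\eta\in T(x)$, and $x\in S_0(f,C)$ by (3.3).

To prove i., note that $(S)_<$ and boundedness imply $\liminf_n\langle x_n^*,x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$ and $x_n^*\in T(x_n)$. So, for $\alpha>0$, the admissible operator $T+\alpha J$ is of class $(S)_+$, and hence B-pseudomonotone. Theorem 1 gives $S_\alpha(f,C)\ne\emptyset$, and ii. covers $\alpha=0$.

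Conversely, suppose that $(S)_<$ fails. Then (3.1) holds for sequences such that $w_n=x_n-x\rightharpoonup0$, $\inf_n\|w_n\|>0$ and $\xi_n=x_n^*-x^*\rightharpoonup0$. By Lemma 1, we may assume that $\{w_n\}$ has bounded biorthogonal functionals $w_n^*$. Set

$$b_n=-\langle\xi_n,w_n\rangle>0,\qquad c_n=\min\{b_n/2,2^{-n}\},\qquad f=x^*-\sum_nc_nw_n^*.$$

Since both $\xi_n$ and $w_n$ are weakly null, we can choose inductively an infinite set $I$ such that $|\langle\xi_n,w_m\rangle|\le(c_n+c_m)/2$ for distinct $n,m\in I$. For such indices,

$$\langle x_n^*-f,x_m-x_n\rangle=\langle\xi_n,w_m\rangle+b_n+c_m-c_n\ge c_n/2.$$

Let $C=\overline{\operatorname{conv}}\{x_n:n\in I\}$, $R=\sup_n\|x_n\|$ and $\alpha_n=c_n/(4R^2)$. Then $x_n\in S_{\alpha_n}(f,C)$ for all $n\in I$, but no subsequence converges strongly. □

## 4 Solutions that regularization cannot reach

The proof above produces one bad sequence. To disprove $(P_\exists)$, we must instead control all the solutions of all the problems. For this we need a convex set of directions along which $T$ is almost constant.

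Let $\Lambda=\{y=(y_n):y_n\ge0,\ \sum y_n\le1\}$. For a bounded sequence $\{w_n\}$ of vectors or of numbers, we write $w(y)=\sum y_nw_n$.

**Definition 3.** Let $E\neq\{0\}$ be a finite dimensional subspace. An operator $T:X\to X^*$ is *flat at $x_0$ along $E$* if there are a closed ball $U\subset E$ centred at $0$, a sequence $\{p_n\}$ dense in $U$, a sequence $w_n\rightharpoonup0$ with $\inf_n\|w_n\|>0$, and numbers $K\ge1$, $0\le\delta_n\to0$, with the following property. For all $p\in U$, $y\in\Lambda$ and $n\in\mathbb N$, setting

$$x=x_0+p+w(y),\qquad D=\|(T(x)-T(x_0+p))|_E\|,$$

one has

$$\langle T(x),w(y)\rangle\ge D^2/K-\delta(y),\tag{4.1}$$

$$\langle T(x),w_n-w(y)\rangle\le\delta_n+\delta(y)+\|p-p_n\|\,(D+K\|p-p_n\|).\tag{4.2}$$

Both inequalities pass to subsequences. Flatness also persists when $x_0$ is moved slightly in a direction of $E$.

**Theorem 3.** Let $T:X\to X^*$ be bounded and B-pseudomonotone, and let $3\le\dim E<\infty$. Suppose that $T$ is $C^1$ on $x_0+E$ and flat at $x_0$ along $E$, and that $M=M_{x_0}$ is not positive semidefinite on $E$. Then:

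i. $T$ does not satisfy $(S)_<$.

ii. If, in addition, $M$ is not symmetric on $E$, there are a bounded, closed and convex set $C$, $f\in X^*$ and $\overline x\in C$ such that

$$S_0(f,C)=\{\overline x\},\qquad\liminf_{\alpha\to0^+}\operatorname{dist}(\overline x,S_\alpha(f,C))>0.\tag{4.3}$$

The idea of ii. is the following. The curvature of $C$ turns the problem into a planar system with a unique solution. One half-plane is then made accessible only by moving along the vectors $w_n$. This costs almost nothing in the original problem, but is penalized by $\alpha J$. The penalty folds the planar system, and the regularizing term pushes it to the side of the fold that has no solution.

*Proof of i.:* There are arbitrarily small $p\in U$ with $\langle T(x_0+p)-T(x_0),p\rangle<0$. For $x=x_0+p_n+w_n/2$, (4.2) gives $\langle T(x),w_n/2\rangle\le3\delta_n/2$, and then (4.1) gives $D^2\le2K\delta_n$. Thus, as $n\to\infty$,

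$$\langle T(x)-T(x_0),x-x_0\rangle\le\langle T(x_0+p_n)-T(x_0),p_n\rangle+o(1).$$

By the density of $\{p_n\}$, we obtain a sequence $x_k\rightharpoonup x_0$, not strongly convergent, with $\langle T(x_k)-T(x_0),x_k-x_0\rangle<0$. By (2.1), $T(x_k)\rightharpoonup T(x_0)$. Hence $(S)_<$ fails.

*Proof of ii.:*

*Step 1: the planar system.* The nonempty open set $\{e:M(e,e)<0\}$ is not contained in the kernel of the skew part of $M$. So there are $e_1,e_2\in E$ with $M(e_1,e_1)<0$ and $M(e_1,e_2)\ne M(e_2,e_1)$. Since $J$ is strictly monotone, after moving $x_0$ slightly along $e_1$ we may assume that $\langle J(x_0),e_1\rangle\ne0$. Rescaling $e_1$, adding a multiple of it to $e_2$, and rescaling $e_2$, we arrange that

$$M(e_1,e_1)=-1,\qquad M(e_2,e_1)=1=-M(e_1,e_2),\qquad\langle J(x_0),e_1\rangle<0.$$

Let $b=\max\{1,M(e_2,e_2)\}$. Fix $a\in(0,1/(2b)]$ so small that

$$\gamma:=-\langle J(x_0),e_1-ae_2\rangle>0.$$

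For $\pi=(s,d)\in\mathbb R^2$, with Euclidean norm $|\pi|$, put

$$\varphi(\pi)=\tfrac12(1-a)s^2+\tfrac12\big(b-M(e_2,e_2)\big)d^2,\qquad \mathsf A=\begin{pmatrix}-a&1\\-1&b\end{pmatrix}.$$

The function $\varphi$ is convex and nonnegative, and

$$\big(M(se_1+de_2,e_i)\big)_{i=1,2}+\nabla\varphi(\pi)=\mathsf A\pi.\tag{4.4}$$

For $\lambda\ge0$ we have $\det(\mathsf A+\lambda I)=\lambda^2+(b-a)\lambda+1-ab\ge1/2$. Therefore

$$\kappa:=\inf\{|(\mathsf A+\lambda I)\pi|:\lambda\ge0,\ |\pi|=1\}>0.$$

Choose $e_3\in E$ independent of $e_1,e_2$, and $g\in X^*$ with $\langle g,e_1\rangle=\langle g,e_2\rangle=0$ and $\langle g,e_3\rangle=1$. Set

$$P(\pi)=se_1+de_2+\varphi(\pi)e_3.$$

Take $K_0\ge\|e_1\|+\|e_2\|$ such that $\|P(\pi)\|\le K_0|\pi|$ for $|\pi|\le1$. Finally, fix $\theta\in(0,1/8]$ with

$$100K\theta+10KK_0\sqrt\theta<\kappa/2.\tag{4.5}$$

*Step 2: the right-hand side.* Let $\mathcal N$ be a $\theta$-net, with $m$ elements, of the ball $B_0$ of $E$ with centre $0$ and radius $K_0$. Let $j_0\ge1$ satisfy $2^{-j_0}B_0\subset U$. For each $j\ge j_0$ and $\sigma\in\mathcal N$, infinitely many $n$ satisfy both $\|p_n-2^{-j}\sigma\|<\theta2^{-j}$ and

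$$\delta_n+|\langle T(x_0),w_n\rangle|+|\langle g,w_n\rangle|+\sup_{p\in U}|\langle J(x_0+p),w_n\rangle|\le\tfrac12\theta4^{-j}.\tag{4.6}$$

Here we use the norm compactness of $J(x_0+U)$. By Lemma 1, we select one such index for each pair $(j,\sigma)$, together with bounded biorthogonal functionals $w_n^*$ vanishing on $E$. We discard the other indices and renumber.

For the index attached to $(j,\sigma)$, set $r_n=2^{-j}$ and $c_n=\theta r_n^2$. Thus $\{r_n\}$ takes each value $2^{-j}$, $j\ge j_0$, exactly $m$ times. Define

$$f=T(x_0)-g-\sum_nc_nw_n^*.$$

For $x=x_0+p+w(y)$ and $0\le\alpha\le1$, write $z=T(x)-f+\alpha J(x)$. By monotonicity, $\langle J(x),w(y)\rangle\ge\langle J(x_0+p),w(y)\rangle$. So (4.1), (4.2) and (4.6) give

$$\langle z,w(y)\rangle\ge D^2/K+c(y)/2,\tag{4.7}$$

$$\langle z,w_n-w(y)\rangle\le2c_n+\|p-p_n\|\,(D+K\|p-p_n\|)\qquad\text{if }\alpha=0.\tag{4.8}$$

*Step 3: the constraint set.* For a small $\rho>0$, to be fixed below, let

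$$C=\{x_0+se_1+de_2+te_3+w(y):\ |\pi|\le\rho,\ \ \varphi(\pi)\le t\le\rho,\ \ y\in\Lambda,\ \ d\le r(y)\}.$$

We require that $4\rho\le2^{-j_0}$, that $\varphi(\pi)\le\rho$ for $|\pi|\le\rho$, and that $p=se_1+de_2+te_3$ always lies in $U$.

The set $C$ is convex and contains $x_0$. It is weakly compact, because $\Lambda$ is weak$^*$ compact in $\ell^1$, while $w(\cdot)$ and $r(\cdot)$ are weak$^*$-to-weak continuous. Note that $y_n=\langle w_n^*,x-x_0\rangle$. As $\rho$ varies, all these sets lie in one bounded set. Let $K_1\geq1$ bound $|\langle J(x),e_1\rangle|$ on it.

*Step 4: optimality conditions.* Let $0\le\alpha\le\rho$ and $x\in S_\alpha(f,C)$. Testing with $x_0$ gives $\langle z,w(y)\rangle\le-\langle z,p\rangle=O(\rho)$. Hence $D=O(\sqrt\rho)$ by (4.7). For $e\in E$,

$$\langle z,e\rangle=\langle T(x_0+p)-T(x_0),e\rangle+\langle g,e\rangle+\alpha\langle J(x),e\rangle+\langle T(x)-T(x_0+p),e\rangle.$$

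In particular, $\langle z,e_3\rangle=1+O(\sqrt\rho)$, which is positive for small $\rho$. So $t$ cannot be decreased within $C$; that is, $t=\varphi(\pi)$ and $p=P(\pi)$.

Put $Z=(\langle z,\partial_sP(\pi)\rangle,\langle z,\partial_dP(\pi)\rangle)$. The last display and (4.4) give

$$Z=\mathsf A\pi+\alpha\big(\langle J(x),e_1\rangle,\langle J(x),e_2\rangle\big)+R,\qquad|R|\le\epsilon|\pi|+K_0D,\tag{4.9}$$

where $\epsilon$ depends only on $\rho$ and tends to $0$ with it. We now fix $\rho$ so that

$$\epsilon\le\min\{\kappa/2,\ a/32,\ a\gamma/(16K_1)\}.\tag{4.10}$$

Let $\Gamma=\{(\pi',y')\in\mathbb R^2\times\Lambda:d'\le r(y')\}$, where $\pi'=(s',d')$. If $(\pi',y')\in\Gamma$ and $|\pi'|\le\rho$, the curve

$$\tau\mapsto x_0+P(\pi+\tau(\pi'-\pi))+w(y+\tau(y'-y)),\qquad0\le\tau\le1,$$

lies in $C$. Hence $(\pi,y)$ minimizes $Z\cdot\pi'+\langle z,w(y')\rangle$ over the convex set $\Gamma$, subject to $|\pi'|^2\le\rho^2$. This constraint holds strictly at $(0,0)\in\Gamma$. By the multiplier rule for convex programs, there is $\lambda\ge0$, with $\lambda=0$ if $|\pi|<\rho$, such that

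$$(Z+\lambda\pi)\cdot(\pi'-\pi)+\langle z,w(y')-w(y)\rangle\ge0\quad\text{on }\Gamma.$$

In $\Gamma$ the variable $s'$ is free, and $d'$ can always be decreased. Therefore, for some $\mu\ge0$,

$$Z+\lambda\pi=(0,-\mu),\qquad\mu(d'-d)\le\langle z,w(y')-w(y)\rangle\quad\text{on }\Gamma.\tag{4.11}$$

Choosing $(\pi',y')=(0,0)$ and using (4.7), we get

$$D^2/K+c(y)/2\le\mu d.\tag{4.12}$$

*Step 5: the original problem has only the solution $x_0$.* Let $\alpha=0$, and suppose that $\pi\ne0$. By Step 2, there is $n$ with

$$2|\pi|\le r_n\le4|\pi|,\qquad\|p-p_n\|\le2\theta r_n\le8\theta|\pi|.$$

In (4.11) take $d'=r_n$, and let $y'$ be the $n$-th unit vector. Since $r_n-d\ge|\pi|$, (4.8) gives

$$\mu\le32\theta|\pi|+8\theta D+64K\theta^2|\pi|.$$

By (4.12), $D\le\sqrt{K\mu|\pi|}\le(\mu+K|\pi|)/2$. As $\theta\le1/8$, it follows that

$$\mu\le100K\theta|\pi|,\qquad D\le10K\sqrt\theta\,|\pi|.$$

Now (4.9), (4.11), (4.5) and (4.10) yield

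$$\kappa|\pi|\le|(\mathsf A+\lambda I)\pi|\le\mu+\epsilon|\pi|+K_0D<\kappa|\pi|,$$

a contradiction. So $\pi=0$, and then $y=0$ by (4.12). By Theorem 1, $S_0(f,C)=\{x_0\}$.

*Step 6: the regularized solutions stay away from $x_0$.* Suppose that a sequence of points $x\in S_\alpha(f,C)$, with $0<\alpha\to0$, converges strongly to $x_0$. We omit the index of the sequence. Since $\{w_n^*\}$ is bounded,

$$\max_ny_n\to0.\tag{4.13}$$

Hence $w(y)\rightharpoonup0$, and so $\pi\to0$. Eventually $\lambda=0$ and $\langle J(x),e_1-ae_2\rangle\le-\gamma/2$.

The equation $Z_1=0$ gives $a|\pi|\le2|d|+K_1\alpha+|R|$. Inserting this in the bound for $R$ in (4.9), and using (4.10), we find

$$2|R|\le\tfrac14|d|+\tfrac14\gamma\alpha+4K_0D.$$

The variable $s$ cancels in $Z_1-aZ_2=a\mu$, and we obtain

$$0\le a\mu\le(1-ab)d+\tfrac14|d|-\tfrac14\gamma\alpha+4K_0D.\tag{4.14}$$

If $d\le0$, then $D=0$ by (4.12). Since $1-ab\ge1/2$, the right-hand side of (4.14) would be negative. Thus $d>0$, and

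$$a\mu\le2d+4K_0\sqrt{K\mu d}.$$

So $\mu/d$ is bounded. By (4.12), there is a constant $L>0$ such that $\sum_nr_n^2y_n\le Ld^2$. Splitting the sum $r(y)$ at the level $2Ld$, we get

$$d\le\sum_{r_n>2Ld}r_ny_n+\sum_{r_n\le2Ld}r_ny_n\le\frac d2+4mLd\,\max_ny_n.$$

Hence $\max_ny_n\ge1/(8mL)$, contrary to (4.13). This proves (4.3) with $\overline x=x_0$. □

By Theorem 1, all the regularized solutions in (4.3) converge weakly to $\overline x$. In particular, (4.3) excludes $(P_\exists)$.

**Remark 1.** The proof uses only that $J$ is bounded, continuous and strictly monotone. The conclusion therefore holds for every regularizer with these properties, with $C$ and $f$ depending on the regularizer.

## 5 The trichotomy

We call $T$ *quadratic* if $T(x)=Lx+Q(x,x)$, where $L:X\to X^*$ is linear, $Q:X\times X\to X^*$ is bilinear and symmetric, and both are bounded. The case $Q=0$ is allowed, and a constant term can be absorbed in $f$.

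**Lemma 2.** A quadratic B-pseudomonotone operator that is not of class $(S)_+$ is flat at every point, along every finite dimensional subspace $E\ne\{0\}$.

*Proof:* There are $\tilde x$ and $w_n\rightharpoonup0$ such that $\inf_n\|w_n\|>0$ and $\langle T(\tilde x+w_n),w_n\rangle\to0$. Applying (2.1) to $x+\tau w_n$, we see that for all $x\in X$ and $\tau\ne0$,

$$\liminf_n\big(\langle Lw_n,w_n\rangle+2\langle Q(x,w_n),w_n\rangle+\tau\langle Q(w_n,w_n),w_n\rangle\big)\ge0.$$

Taking $\tau$ large, of either sign, shows that $\langle Q(w_n,w_n),w_n\rangle\to0$. Replacing $x$ by large multiples, of either sign, shows that $\langle Q(x,w_n),w_n\rangle\to0$. The choice of $w_n$ now gives $\langle Lw_n,w_n\rangle\to0$. Thus $\langle T(w_n),w_n\rangle\to0$, and $Q(w_n,w_n)\rightharpoonup0$ by (2.1).

Consequently, the forms $\langle L\cdot,\cdot\rangle$ and $\langle Q(\cdot,\cdot),\cdot\rangle$ tend to $0$ whenever $w_n$ occupies at least one place and fixed vectors occupy the others. Given $x_0$ and $E$, pass to a subsequence for which these values are at most $1/n$ in modulus when the fixed vectors are taken among $x_0$, a basis of $E$, and $w_1,\dots,w_{n-1}$.

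Expanding $T(x_0+p+w(y))$ for $\|p\|\le1$, we find $K\ge1$ such that

$$|\langle T(x),w_n\rangle|\le K/n,\qquad D\le K\sum_jy_j/j.$$

Hence (4.1) and (4.2) hold with $\delta_n=2K/n$ and any dense sequence $\{p_n\}$. □

Next, let $\Omega\subset\mathbb R^N$ be bounded and open, let $1<q\le N$, and let $X=W_0^{1,q}(\Omega)$. By a *Leray–Lions operator* (cf. [12]) we mean here

$$T(u)=-\operatorname{div}\mathcal A(\omega,u,\nabla u)+\mathcal B(\omega,u,\nabla u),$$

where the coefficients $\mathcal A(\omega,s,\xi)$ and $\mathcal B(\omega,s,\xi)$ satisfy:

i. they are measurable in $\omega$ and $C^1$ in $(s,\xi)$, with first derivatives bounded on bounded sets, uniformly in $\omega$;

ii. $|\mathcal A|+|\partial_s\mathcal A|+|\mathcal B|\le c(1+|s|+|\xi|)^{q-1}$ and $\mathcal A\cdot\xi\ge|\xi|^q/c-c(1+|s|)^q$, for some $c>0$;

iii. $\mathcal A$ is monotone, not necessarily strictly, in $\xi$.

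Such an operator is bounded and continuous. It is B-pseudomonotone, for instance, if $\mathcal B$ does not depend on $\xi$. By ii., iii. and Hölder's inequality, on each bounded subset of $X$ there is a constant $c'$ such that

$$\langle T(u)-T(v),u-v\rangle\ge-c'\|u-v\|_\infty.\tag{5.1}$$

We omit the argument $\omega$ below. The next lemma localizes a failure of $(S)_+$. Its first step is the classical estimate of Leray and Lions.

**Lemma 3.** Let $T$ be a Leray–Lions operator that is not of class $(S)_+$. There are $u_0\in X$ and $\omega_0\in\overline\Omega$ with the following property. For each open ball $B$ centred at $\omega_0$, there are $w_n\rightharpoonup0$, vanishing outside $B$, such that

$$\inf_n\|w_n\|>0,\qquad\|w_n\|_\infty\to0,\qquad\langle T(u_0+w_n),w_n\rangle\to0.$$

*Proof:* Take $u_n=u_0+v_n$ with $v_n\rightharpoonup0$, $\inf_n\|v_n\|>0$ and $\limsup_n\langle T(u_n),v_n\rangle\le0$. Since $v_n\to0$ in $L^q$, the nonnegative functions

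$$h_n=\big(\mathcal A(u_n,\nabla u_n)-\mathcal A(u_n,\nabla u_0)\big)\cdot\nabla v_n$$

tend to $0$ in $L^1$. By ii. and Young's inequality, $|\nabla u_n|^q$ is bounded by a multiple of $h_n+1+|u_n|^q+|\nabla u_0|^q$. It is therefore equi-integrable.

By compactness, there is $\omega_0\in\overline\Omega$ such that $\nabla v_n$ does not tend to $0$ in $L^q$ on any neighbourhood of $\omega_0$. Let $\chi\in C_c^\infty(B)$, with $0\le\chi\le1$ and $\chi=1$ near $\omega_0$. Let $\overline v_n$ be the truncation of $v_n$ at the levels $\pm\|v_n\|_q^{1/2}$, and set $w_n=\chi\overline v_n$.

The truncation acts on sets whose measure tends to $0$, so $\nabla w_n-\chi\nabla v_n\to0$ in $L^q$. The difference

$$\mathcal A(u_0+w_n,\nabla u_0+\nabla w_n)-\mathcal A(u_n,\nabla u_0+\chi\nabla v_n)$$

tends to $0$ in measure by i., and hence in $L^{q'}$ by Vitali's theorem. Thus

$$\langle T(u_0+w_n),w_n\rangle=\int_\Omega\big(\mathcal A(u_n,\nabla u_0+\chi\nabla v_n)-\mathcal A(u_n,\nabla u_0)\big)\cdot\chi\nabla v_n+o(1).$$

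By iii., the integrand lies between $0$ and $h_n$. A subsequence of $\{w_n\}$ has all the required properties. □

We can now prove the main result.

**Theorem 4.** Let $T$ be B-pseudomonotone, and either a quadratic operator or a Leray–Lions operator as defined above. Then:

i. $T$ has property $(P_\forall)$ if and only if it is monotone or of class $(S)_+$.

ii. $T$ has property $(P_\exists)$ if and only if it is monotone, of class $(S)_+$, or potential.

iii. If $T$ is none of the three, there are $f\in X^*$ and a bounded, closed and convex set $C$ such that $\mathrm{VI}(T-f,C)$ has exactly one solution $\overline x$, and (4.3) holds.

*Proof:* The "if" parts follow from Theorem 2 and Proposition 1. Suppose that $T$ is neither monotone nor of class $(S)_+$. In view of Theorems 2 and 3, it suffices to find $x_0$ and $E$ satisfying the assumptions of Theorem 3, with $M_{x_0}$ not symmetric on $E$ if $T$ is not potential.

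*Quadratic operators.* The points $x$ at which $M_x$ is not positive semidefinite form a nonempty open set. If $T$ is not potential, the points at which $M_x$ is symmetric lie in a proper closed affine subspace, since $M_x$ is affine in $x$. Choose $x_0$ in the first set and, if $T$ is not potential, outside the second. Choose $E$, of dimension at least three, containing vectors that witness these properties. Lemma 2 gives flatness.

*Leray–Lions operators.* Take $u_0$ and $\omega_0$ from Lemma 3. Since $q\le N$, points have zero $q$-capacity, and so $C_c^\infty(\Omega\setminus F)$ is dense in $X$ for each finite set $F$. For test functions $u,\psi,\psi'$, the number $M_u(\psi,\psi')$ is the integral of an expression that depends pointwise on these functions and on their gradients.

Suppose first that $T$ is not potential. Then there are $u_1,\psi,\psi'\in C_c^\infty(\Omega\setminus\{\omega_0\})$ on which the skew part of $M_{u_1}$ does not vanish. We claim that there is a point $\omega_1\in\operatorname{supp}\psi$ such that every ball around $\omega_1$ supports a pair of test functions with the same property. If not, decompose $\psi$ by a partition of unity subordinate to balls on which the skew part vanishes, and cut off $\psi'$ near the support of each piece. This shows that the skew part vanishes on $(\psi,\psi')$, a contradiction.

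Since $T$ is not monotone, there are $u_2,\psi_3\in C_c^\infty(\Omega\setminus\{\omega_0,\omega_1\})$ with $M_{u_2}(\psi_3,\psi_3)<0$. For $i=0,1$, choose a ball $B_i$ centred at $\omega_i$ and a cutoff function $\chi_i$ equal to $1$ on $B_i$. We do this so that $\operatorname{supp}\chi_0$, $\operatorname{supp}\chi_1$ and $\operatorname{supp}u_2\cup\operatorname{supp}\psi_3$ are pairwise disjoint. Take $\psi_1,\psi_2\in C_c^\infty(B_1\cap\Omega)$ with $M_{u_1}(\psi_1,\psi_2)\ne M_{u_1}(\psi_2,\psi_1)$, and set

$$x_0=\chi_0u_0+\chi_1u_1+u_2,\qquad E=\operatorname{span}\{\psi_1,\psi_2,\psi_3\}.$$

If $T$ is potential, we take $u_1=0$, any $\omega_1\in\Omega\setminus\{\omega_0\}$, and any independent pair $\psi_1,\psi_2\in C_c^\infty(B_1\cap\Omega)$. In both cases $x_0$ is smooth on the supports of the $\psi_i$. Hence $T$ is $C^1$ on $x_0+E$, and $M_{x_0}$ has the required properties.

It remains to check flatness. Take $\{w_n\}$ from Lemma 3 for the ball $B_0$. By (2.1), $\xi_n=T(u_0+w_n)-T(u_0)\rightharpoonup0$, and also $\langle\xi_n,w_n\rangle\to0$. Passing to a subsequence, we may assume that $|\langle\xi_n,w_j\rangle|\le1/n$ for all $n$ and $j$.

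Let $x=x_0+p+w(y)$ with $p\in E$. By the disjointness of the supports, $D=0$ and $\langle T(x),w_n\rangle=\langle T(u_0+w(y)),w_n\rangle$. Apply (5.1) to the pairs $(u_0+w(y),u_0)$ and $(u_0+w(y),u_0+w_n)$. This gives (4.1) and (4.2), for any dense sequence $\{p_n\}$, with

$$\delta_n=2/n+|\langle T(u_0),w_n\rangle|+c'\|w_n\|_\infty.\qquad\square$$

A pointwise version holds for operators with no algebraic or local structure. Recall that a seminorm $\varrho$ on $X$ is *compact* if $\varrho(w_n)\to0$ whenever $w_n\rightharpoonup0$. Condition (5.2) below is the quadratic case of Dubinskii's semibounded variation [10]; see [11] for a recent account. We say that *$(S)_+$ fails at $x$* if some sequence $x_n\rightharpoonup x$, not strongly convergent, satisfies $\limsup_n\langle T(x_n),x_n-x\rangle\le0$.

**Theorem 5.** Let $T:X\to X^*$ be bounded, continuous, B-pseudomonotone, and $C^1$ on every finite dimensional affine subspace. Suppose that on each ball there is a compact seminorm $\varrho$ such that

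$$\langle T(u)-T(v),u-v\rangle\ge-\varrho(u-v)^2.\tag{5.2}$$

Let $Y$ be the set of points $x$ at which $(S)_+$ fails and $M_x$ is neither positive semidefinite nor symmetric. If $Y$ is not meagre, then (4.3) holds for some $f$, some bounded, closed and convex $C$, and some $\overline x$. In particular, $(P_\exists)$ implies that $Y$ is meagre.

*Proof:* Let $Y_l$ be the set of points $x$ for which some sequence $w_n\rightharpoonup0$ satisfies

$$1/l\le\liminf_n\|w_n\|\le\limsup_n\|w_n\|\le l,\qquad\langle T(x+w_n),w_n\rangle\to0.$$

Countably many such sequences lie in a separable subspace, whose balls are weakly metrizable. A diagonal argument therefore shows that $Y_l$ is closed. Since $Y\subset\bigcup_lY_l$ is not meagre, some $x_0\in Y$ is an interior point of some $Y_l$. Choose $E$, of dimension at least three, on which $M_{x_0}$ is neither positive semidefinite nor symmetric. By Theorem 3, it suffices to prove flatness.

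Take a ball $U\subset E$ with $x_0+U\subset Y_l$, and a dense sequence $\{p_n\}$ in $U$. Choose $w_n$ inductively, far along the sequence associated with $x_0+p_n$. Write $u_n=x_0+p_n+w_n$ and $\xi_n=T(u_n)-T(x_0+p_n)$. By (2.1) and weak metrizability, we can ensure that

$$w_n\rightharpoonup0,\qquad\frac1{2l}\le\|w_n\|\le2l,\qquad\|\xi_n|_E\|\le\frac1n,\qquad|\langle\xi_n,w_j\rangle|\le\frac1n\ \text{ for all }n,j.$$

Fix $\varrho$ for a ball containing $x_0+2U+w(\Lambda)$. The numbers

$$\tau_n=\sup_{p\in2U}|\langle T(x_0+p),w_n\rangle|+3\varrho(w_n)^2$$

tend to $0$. Moreover, $\varrho(w(y))^2\le\sum_jy_j\varrho(w_j)^2$, and the map $p\mapsto T(x_0+p)|_E$ is Lipschitz on $2U$.

Let $x=x_0+p+w(y)$ with $p\in U$, and let $e\in U$. For every sufficiently large constant $K'$, (5.2) applied to $x$ and $x_0+p+e$ gives

$$\langle T(x),w(y)\rangle\ge\langle T(x)-T(x_0+p),e\rangle-K'\|e\|^2-\tau(y).$$

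Since $D$ is bounded, for large $K'$ we may take $e\in U$ of norm $D/(2K')$ such that the first term on the right equals $D\|e\|$. This gives (4.1) with $K=4K'$ and any $\delta_n\ge\tau_n$.

Next, (5.2) applied to $x$ and $u_n$ gives

$$\langle T(x),w_n-w(y)\rangle\le\langle T(u_n),w_n-w(y)\rangle+\langle T(x)-T(u_n),p-p_n\rangle+\varrho\big(p-p_n+w(y)-w_n\big)^2.$$

Enlarging $K'$ if necessary, the right-hand side is at most

$$2/n+\tau_n+\tau(y)+\|p-p_n\|\big(D+1/n+K'\|p-p_n\|\big).$$

This is (4.2) with $\delta_n=\tau_n+(2+\operatorname{diam}U)/n$. □

## 6 The Navier–Stokes operator and other examples

Consider $N(u)=Au+B(u,u)$, where $A:X\to X^*$ is linear, bounded, symmetric and nonnegative. Assume that $B$ is bilinear and bounded, that $\langle B(u,v),v\rangle=0$, and that $u\mapsto B(u,u)$ is weakly continuous and not identically zero. When $A$ is coercive, this is the Navier–Stokes operator of [4], Section 6.

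**Corollary 1.** If $A$ is of class $(S)_+$, then $N$ has property $(P_\forall)$. Otherwise, (4.3) holds for some $C$, $f$ and $\overline x$.

*Proof:* The function $u\mapsto\langle N(u),u-v\rangle=\langle Au,u-v\rangle-\langle B(u,u),v\rangle$ is weakly sequentially lower semicontinuous, so $N$ is B-pseudomonotone.

It is not monotone, since $M_x(e,e)=\langle Ae,e\rangle-\langle B(e,e),x\rangle$ is negative for suitable $e$ and $x$. It is not potential, since otherwise $u\mapsto B(u,u)$ would be the derivative of $\frac13\langle B(u,u),u\rangle=0$.

Finally, $u_n\rightharpoonup u$ implies $\langle B(u_n,u_n),u_n-u\rangle\to0$. So $N$ is of class $(S)_+$ exactly when $A$ is, and Theorem 4 applies. □

In particular, let $X$ be the space of solenoidal $H^1_0$ vector fields on a bounded domain in $\mathbb R^2$ or $\mathbb R^3$, let $B(u,v)=(u\cdot\nabla)v$, and let $A=0$. Then $J$ is the Stokes operator and $\alpha$ is the viscosity. Thus there is a constrained stationary Euler problem with a unique solution, which is the weak but not the strong $H^1$ limit of the corresponding Navier–Stokes solutions, however these are selected.

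**Example 1.** Theorem 4 iii. applies to the rank-one operator $T(x)=(0,x_1,0,0,\dots)$ on $\ell^2$. For $2<q\le N$, it also applies to

$$T(u)=-\operatorname{div}\Big((|\nabla u|-1)_+^{q-1}\frac{\nabla u}{|\nabla u|}\Big)+\partial_1u-u.$$

Indeed, on functions with $|\nabla u|\le1$ this operator reduces to $\partial_1u-u$, so it is not monotone, not potential, and not of class $(S)_+$.

**Example 2.** Theorem 4 does not extend to polynomials of degree three. On $H_0^1(\Omega)$, consider the nonlocal operator $T(u)=-\|u\|_2^2\,\Delta u$, of the type studied in [9]. It is B-pseudomonotone, since $u\mapsto\langle T(u),u-v\rangle$ is weakly sequentially lower semicontinuous.

Condition $(S)_+$ fails exactly at $u=0$. If $u_n\rightharpoonup0$, then $T(u_n)\to0$ and $\langle T(u_n),u_n\rangle\ge0$, so (3.1) cannot occur there. Hence $T$ satisfies $(S)_<$ and has property $(P_\forall)$.

On the other hand, with $(\cdot,\cdot)$ the $L^2$ product,

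$$M_u(e,e')=\|u\|_2^2(\nabla e,\nabla e')+2(u,e)(\nabla u,\nabla e').$$

Let $\phi_n$ be $L^2$-orthonormal Dirichlet eigenfunctions with eigenvalues $\lambda_n$, and take $u=\phi_1+\phi_n$. Then $M_u(\phi_1,\phi_n)-M_u(\phi_n,\phi_1)=2(\lambda_n-\lambda_1)$. For $e=\phi_1-\lambda_n^{-1/2}\phi_n$, we have $M_u(e,e)\to-\infty$ as $n\to\infty$. So $T$ is neither potential nor monotone.

**Example 3.** Condition $(S)_<$ does not imply B-pseudomonotonicity. On $H_0^1(\Omega)$, let

$$T(u)=-\|u\|_2\,\Delta u+\|\nabla u\|_2^2\,h,\qquad0\ne h\in L^2(\Omega).$$

If $u_n\rightharpoonup0$ and $\|\nabla u_n\|_2=1$, then $\langle T(u_n),u_n\rangle\to0$, while $T(u_n)\to h\ne T(0)$. Thus (2.1) fails.

Suppose now that (3.1) holds, with $u_n\rightharpoonup u$ and $\|\nabla(u_n-u)\|_2\to r>0$. The left-hand side of (3.1) tends to $\|u\|_2r^2$, so $u=0$. It then equals

$$\|u_n\|_2\|\nabla u_n\|_2^2+(\|\nabla u_n\|_2^2-r^2)(h,u_n),$$

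which is nonnegative for large $n$, a contradiction. Hence $T$ satisfies $(S)_<$. By Theorem 2, all its variational inequalities on nonempty, bounded, closed and convex sets are solvable, and every sequence of regularized solutions with $\alpha_k\to0$ has a subsequence converging strongly to a solution.
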